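# Learning Fair Notification Auctions: The Sample Cost of a Platform Bidder

Claude

*Autonomous unpublished manuscript*

## Abstract

Kroer, Sinha, Zhang, Cheng and Zhou (2023) divide users' attention among notification types through first-price auctions in which the platform subsidizes bids. They show that the equilibrium pacing multipliers can be learned from a stream of notifications. We study how many notifications this takes, and find that the platform bidder raises the number by a polynomial factor. We consider $n$ types with equal budgets, i.i.d. notifications that each belong to one type, and bounded values and equilibrium multipliers.

First, suppose that user prices are given and ties have probability zero. Learning every type's multiplier to a small error $\epsilon$ takes $\Theta(n\log n/\epsilon^2)$ notifications without a platform bidder. It takes $\Theta(n^2/(\epsilon^2\log n))$ when the platform has the budget of a single type. We determine the minimax error, up to constants, for every platform budget from zero to the types' combined budget.

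Secondly, suppose that only the capacities of $m\le n$ users are given, each at least a constant multiple of $1/n$ of the stream. Giving every type a $1-\epsilon$ fraction of its utility in the underlying equilibrium takes $O(n\log n/\epsilon^2)$ notifications without a platform bidder. With one, it takes between $\Omega(n^2m/(\epsilon^2\log m))$ and $O(n^2m/\epsilon^2)$. The results are for sufficiently large $n$ and $m$, and allow algorithms to see the whole stream.

## 1 Introduction

A mobile app can send each user only a few notifications, and many product teams compete for them. Kroer et al. (2023) resolve this competition with a market. Each notification type gets a budget of artificial currency and bids its value times a pacing multiplier. The platform has a budget too. It receives no items, and spends its money topping up the bids of notifications that it values. Under first-price payments the outcome is the *notifications first-price pacing equilibrium* (nFPPE), which maximizes the budget-weighted geometric mean of all utilities.

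The multipliers have to be learned from data. Kroer et al. extend the PACE algorithm to this setting. Given the user prices, they bound its mean squared Euclidean error after $T$ notifications by $O(\log T/(T\underline u^2))$, where $\underline u$ is a lower bound on the equilibrium utilities. When $n$ types share the stream, $\underline u\le 1/n$, so the bound is at best $O(n^2\log T/T)$. The dependence on $n$ matters, since they report more than 550 types at Instagram.

One might expect this bound to be very pessimistic for an individual team, because it adds up the errors of all types. A type sees about $T/n$ notifications, which suggests a squared error of about $n/T$ for its own multiplier. At given prices this is correct when the platform does not bid, as in the simulations and production system of Kroer et al.

In this work, we show that it is false when the platform bids. Up to logarithmic factors, the entire $n^2/T$ error can fall on one type, whatever algorithm is used. A platform budget far smaller than that of one type is enough to cause this. We also give an estimator that matches the lower bound, including its logarithm. We then show that the difficulty affects allocations as well as multipliers: under hard capacities, no sending rule can give every type its fair utility from a short stream.

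Table 1 summarizes the results. They assume equal type budgets, i.i.d. single-type notifications, and the regularity conditions of Section 2.

| Task | No platform bidder | Platform with one type's budget |
|---|---|---|
| Learn each type's multiplier to $\pm\epsilon$, given prices | $\Theta\left(\frac{n\log n}{\epsilon^2}\right)$ | $\Theta\left(\frac{n^2}{\epsilon^2\log n}\right)$ |
| Give each type $1-\epsilon$ of its underlying utility, given capacities of $m\le n$ users | $O\left(\frac{n\log n}{\epsilon^2}\right)$ | $\Omega\left(\frac{n^2m}{\epsilon^2\log m}\right)$ and $O\left(\frac{n^2m}{\epsilon^2}\right)$ |

*Table 1: Worst-case number of notifications needed, for small $\epsilon$ and large $n,m$.*

### 1.1 Related Work

The closest work is Kroer et al. (2023), whose model we use. PACE was introduced for linear Fisher markets by Gao et al. (2021). Yang et al. (2024) remove its need for prior bounds on utilities and extend it beyond i.i.d. input.

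Liao et al. (2022) give finite-sample upper bounds and central limit theorems for the equilibrium of a sampled Fisher market. Liao and Kroer (2024) show that, under regularity conditions, the sampled equilibrium is locally asymptotically minimax. That statement concerns a fixed market as the sample grows. These statistical results have no bidder who values other buyers' allocations.

Lower bounds are known for other online market problems, including static pricing with arriving buyers (Jalota and Ye, 2022) and adversarially arriving public goods (Banerjee et al., 2022). We know of no earlier lower bound on the statistical cost of a platform bidder.

Our statistical tools come from the estimation of nonsmooth functionals. Moment-matching priors and unbiased estimation of a polynomial approximation go back to Lepski et al. (1999) and Cai and Low (2011). Wu and Yang (2016) use them for count data. The $m/\log m$ cost of estimating an $L_1$ distance (Valiant and Valiant, 2011; Jiao et al., 2018) is the obstruction behind both of our main lower bounds, and Lemma 1 below is a version of that argument. Our contribution is the markets in which a subsidy moves this aggregate uncertainty onto one type, and an estimator showing that, at given prices, nothing worse can happen.

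The bias that our estimator corrects is of the incidental-parameter kind identified by Neyman and Scott (1948). Our bound for capacities without a platform is a substitutes argument, in the spirit of Conitzer et al. (2022) and Garg et al. (2025).

### 1.2 Overview of the Argument

The lower bound at given prices has three components.

**Hidden signal.** A type that generates slightly too few cheap notifications spends the rest of its budget on subsidized ones. A type that generates slightly too many buys none. The platform's spending therefore depends on the average *positive part* of many small deviations. This average cannot be estimated more accurately than order $\gamma=\sqrt{n/(T\log n)}$.

**Platform pacing.** The platform must spend its budget exactly. Its subsidy per notification is therefore also uncertain by order $\gamma$.

**Amplification.** One type has notifications for which its own bid is only of order $1/\sqrt n$. A change of $\gamma$ in their subsidy moves that type's multiplier by order $\sqrt n\,\gamma$.

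## 2 Model and Notations

A notification is a tuple $(i,j,v,w)$. It has a type $i\in[n]$, a user $j$, a value $v\in[0,1]$ to its type, and a value $w\in[0,1]$ to the platform. We observe $T$ independent notifications from an unknown distribution $\mu$.

Budgets and utilities are measured per generated notification. Each type has budget $1/n$, and the platform has budget $B_p\in[0,1]$. We write $\beta_k$ for the multiplier of type $k$ and $b$ for that of the platform, so the combined bid is $\beta_iv+bw$. A sending policy $x(i,j,v,w)\in[0,1]$ gives utilities
$$u_k=\mathbb E[v\,x\,\mathbf 1_k],\qquad u_p=\mathbb E[w\,x],$$
where $\mathbf 1_k$ indicates $i=k$. Logarithms are natural, $[a]^+=\max(a,0)$, and all hidden constants are absolute.

**Given prices.** The online algorithm of Kroer et al. takes user prices from a black box and sends a notification when its bid reaches the price. Let $p\ge0$ be the price of the sampled user. The target is the minimizer $z^*=(\beta^*,b^*)$ of
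$$F(\beta,b)=\mathbb E[\beta_iv+bw-p]^+-\frac1n\sum_{k}\log\beta_k-B_p\log b. \tag{1}$$
If $B_p=0$, we set $b=0$ and drop the last term. We call an instance *regular* if:

1. (no ties) $\Pr(\beta v+bw=p)=0$ for all scalars $\beta>0$ and $b\ge0$;
2. (normalization) $\mathbb E[v\mathbf 1_k]\le1/n$ for every $k$;
3. (bounded multipliers) $z^*$ exists and its entries are at most $10$.

The optimality conditions are $\beta_k^*u_k^*=1/n$ and $b^*u_p^*=B_p$. Hence $\beta_k^*\in[1,10]$, and small errors in multipliers are equivalent to small relative errors in utilities.

An estimator receives the budgets, the prices and the sample, and may be randomized. Let $\mathrm{err}(n,T,B_p)$ be the infimum of all $\epsilon$ for which some estimator achieves $\max_k|\hat\beta_k-\beta_k^*|\le\epsilon$ with probability at least $2/3$ on every regular instance.

**Given capacities.** Now each user $j\in[m]$ has a capacity $s_j$, and prices are unknown. The *underlying nFPPE* consists of a policy $x^*$, prices $p^*\ge0$ and multipliers $z^*$ such that:

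1. (winning bids) $x^*=1$ when the bid is above the price, and $x^*=0$ when it is below;
2. (supply) the expected load on user $j$ is at most $s_j$, with equality if $p_j^*>0$;
3. (budgets) $\beta_k^*u_k^*=1/n$ for all $k$, and $b^*u_p^*=B_p$.

These are the optimality conditions of the Eisenberg–Gale program, so the utilities of participants with positive budgets are unique. The *hindsight nFPPE* is the same object for the empirical distribution.

Here we take $B_p\in\{0,1/n\}$ and allow ties. An instance is *balanced* if $s_j\ge1/(10n)$ for all $j$, and every participant with a positive budget has underlying utility in $[1/(10n),1/n]$.

A sending rule receives the budgets, the capacities and the whole sample. It sends at most $s_jT$ notifications to user $j$, possibly fractionally. Let $\mathrm{short}(n,m,T,B_p)$ be the infimum of all $\epsilon$ for which some rule does the following on every balanced instance: with probability at least $2/3$, it gives every type $k$ total utility at least $(1-\epsilon)Tu_k^*$.

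## 3 Learning Multipliers at Given Prices

Our first result determines the minimax error. All proofs are in Appendix A.

**Theorem 1.** *For all sufficiently large $n$, all $T\ge1$ and all $B_p\in[0,1]$, the minimax error over regular instances is*
$$\mathrm{err}(n,T,B_p)=\Theta\left(\min\left\{1,\ \sqrt{\frac{n\log n}{T}}+\min\left\{\sqrt{nB_p},\ \frac{n}{\sqrt{T\log n}}\right\}\right\}\right).$$

The first summand is each type's own sampling noise, and the second is the cost of the platform. That cost reaches its maximum as soon as $TB_p\ge n/\log n$. The types together spend $T$ over the stream, so the platform's share of the money can tend to zero as $T$ grows.

The lower bounds use the following lemma. Its $o(1)$ terms depend only on $N$.

**Lemma 1 (hidden signal).** *Let $N$ be large, $D=\lceil\log N\rceil$ and $R=10D$. There are distributions $\pi_0,\pi_1$ on $[-R,R]$ for which $A_h=\mathbb E_{\xi\sim\pi_h}[\xi]^+$ satisfies $A_1+\frac14\le A_0\le1$. Moreover, if $\xi_1,\dots,\xi_N$ are drawn independently from $\pi_h$, the following hold.*

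*(a) With probability $1-o(1)$, we have $\left|\frac1N\sum_k[\xi_k]^+-A_h\right|\le\frac1{100}$.*

*(b) Let $\nu$ be a fixed measure and $\nu_k,\nu_k'$ fixed probability measures. Let $0<\gamma\le1/R$, and suppose that*
$$\mu_\xi=\nu+q\sum_{k=1}^N\big((1-\gamma\xi_k)\nu_k+(1+\gamma\xi_k)\nu_k'\big)$$
*has total mass one. Draw $\xi$, and then draw $T$ samples from $\mu_\xi$. If $qT\gamma^2\le1/(6000D)$, the laws of the sample under $h=0$ and $h=1$ have total variation distance $o(1)$.*

**The hard market.** Let $L=\sqrt{B_p}$ and $M=2n+3-\sqrt n$. The *mass* of a class of notifications is $5n$ times its probability. Table 2 defines a market with parameters $\theta_2,\dots,\theta_n\in[-\frac12,\frac12]$ and $w_0\in[B_p/2,B_p]$. It needs only four users, one for each price.

| Type | Class | Mass | $v$ | $w$ | Price |
|---|---|---|---|---|---|
| $k\ge2$ | free | $1-\theta_k$ | $1$ | $0$ | $0$ |
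| $k\ge2$ | null | $1+\theta_k$ | $0$ | $0$ | $1$ |
| $k\ge2$ | marginal | $1$ | uniform on $[0,1]$ | $L$ | $5(1+L)$ |
| $1$ | free | $M$ | $1/M$ | $nw_0/M$ | $0$ |
| $1$ | marginal | $\sqrt n$ | uniform on $[0,1/\sqrt n]$ | $L$ | $5(1/\sqrt n+L)$ |

*Table 2: The hard market at given prices.*

**Proposition 1.** *For large $n$, the markets in Table 2 are regular, and they force both*
$$\mathrm{err}=\Omega\Big(\min\Big\{1,\sqrt{nB_p},\tfrac{n}{\sqrt{T\log n}}\Big\}\Big)\quad\text{and}\quad \mathrm{err}=\Omega\Big(\min\Big\{1,\sqrt{\tfrac{n\log n}{T}}\Big\}\Big).$$
*The first bound holds for estimating $\beta_1^*$ alone, even when type 1's own distribution is known exactly.*

## 4 A Matching Algorithm

We first make (1) strongly convex in $\beta$. Let $\chi(\beta)=-\log\beta$ for $\beta\le10$, and continue $\chi$ beyond $10$ by its second-order Taylor polynomial. Then $\chi''\ge1/100$ and $\chi'(20)=0$. Define
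$$f_{k,b}(\beta)=n\,\mathbb E\big[\mathbf 1_k[\beta v+bw-p]^+\big]+\chi(\beta),\qquad \tilde F(\beta,b)=\frac1n\sum_kf_{k,b}(\beta_k)-B_p\log b.$$
The minimizer of $\tilde F$ is still $z^*$. Let $\bar\beta_k(b)\le20$ minimize $f_{k,b}$, and let $\Phi(b)=\tilde F(\bar\beta(b),b)$. We write $\hat f_{k,b}$, $\hat F$ and $\hat\Phi(b)=\min_\beta\hat F(\beta,b)$ for the empirical versions.

When the platform's budget is very small, it is enough to ignore the platform.

**Proposition 2.** *On a regular instance with $n$ large and $T\ge9n\log n$, the minimizers of $\hat f_{k,0}$ have maximum error $O(\sqrt{n\log n/T}+\sqrt{nB_p})$ with probability at least $2/3$.*

For larger budgets we must choose $b$. Fitting $n$ multipliers to the sample can bias $\hat\Phi(b)$ by order $n/T$, and the bias varies with $b$. Algorithm 1 reduces it by a factor of $\log n$. It uses the parameters
$$t=\lfloor T/4\rfloor,\qquad\sigma^2=n/t,\qquad\kappa=3\sigma\sqrt{\log n},\qquad d=\lfloor(\log n)/10\rfloor.$$

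> **Algorithm 1.** Split the sample into four batches of size $t$.
>
> 1. From batch 1, compute the interval $I=\{b\in(0,10]:\hat\Phi(b)\le\min_{(0,10]}\hat\Phi+\sigma^2\log n\}$. Let $\mathcal G$ consist of $\lceil\log^2n\rceil+1$ equally spaced points of $I$, including its endpoints.
> 2. For each $b\in\mathcal G$ and each $k$, let $\beta^0=\beta_k^0(b)$ minimize $\hat f_{k,b}$ on batch 2.
> 3. For each such pair, compute $\hat f=\hat f_{k,b}$ on batch 3 and set
> $$\rho(\beta)=\hat f(\beta)-\hat f(\beta^0)-\hat f'(\beta^0)(\beta-\beta^0),\qquad \psi(\eta)=\max_{\beta>0}\{-\eta(\beta-\beta^0)-\rho(\beta)\}.$$
> Let $P(y)=\sum_{l=0}^dc_ly^l$ be the best uniform approximation of degree at most $d$ to $\psi(\kappa y)$ on $[-1,1]$.
> 4. Take $d$ disjoint groups from batch 4, with independent Poisson sizes of mean $t/(2d)$. If the batch runs out, output anything. For each pair $(b,k)$, set
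> $$Y_r=\chi'(\beta^0)+\frac{2dn}{t}\sum_{\text{group }r}v\,\mathbf 1_k\,\mathbf 1\{\beta^0v+bw>p\},\qquad\hat\Gamma_k(b)=\sum_{l=0}^dc_l\prod_{r=1}^l\frac{Y_r}{\kappa}.$$
> 5. Choose $\hat b\in\mathcal G$ to minimize $\hat F(\beta^0(b),b)-\frac1n\sum_k\hat\Gamma_k(b)$, with $\hat F$ computed on batch 3. Output $\beta^0(\hat b)$.

Here $\hat\Gamma_k(b)$ estimates how much objective value is lost by using $\beta^0_k(b)$ in place of $\bar\beta_k(b)$.

**Proposition 3.** *On a regular instance with $n$ large, $B_p>0$ and $T\ge n^2/\log n$, Algorithm 1 has maximum error $O(n/\sqrt{T\log n})$ with probability at least $2/3$.*

Any fixed guess in $[1,10]^n$ has error at most $9$. Together with Propositions 1–3, this proves Theorem 1.

## 5 Fair Sending under Capacities

An error in a multiplier need not make an allocation unfair. If one type's entitlement is uncertain, a rule might serve it generously and spread the cost over the others. The next theorem shows that a platform bidder can rule this out.

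**Theorem 2.** *There is a constant $m_0$ such that the following hold over balanced instances, for all $n\ge m\ge m_0$ and all $T\ge1$.*

*(a) Without a platform bidder, $\mathrm{short}(n,m,T,0)=O\big(\sqrt{n\log n/T}\big)$.*

*(b) With a platform that has the budget of one type,*
$$\Omega\left(\min\left\{1,\ n\sqrt{\frac{m}{T\log m}}\right\}\right)\le\mathrm{short}(n,m,T,1/n)\le O\left(n\sqrt{\frac mT}\right).$$

In the lower bound, the platform values notifications that fill the spare capacity of many users. The total spare capacity is hard to estimate, and it determines the platform's multiplier. That multiplier decides how two types split one further user. Serving either type generously takes notifications directly from the other.

Both upper bounds come from a hindsight nFPPE. In (a) we enlarge the capacities slightly and then scale the allocation down.

## 6 Conclusion and Future Work

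We showed that the quadratic dependence on the number of types in the guarantee of Kroer et al. cannot be removed, up to logarithmic factors, even for a single multiplier. The cause is the platform bidder. Accuracy observed with the platform's values set to zero therefore need not persist once subsidies are switched on.

Our lower bounds are worst-case statements, and the hard markets depend on $n$ and $T$. They apply to online algorithms as a special case, whereas our upper bounds are offline and their constants are not optimized. The benchmark is the underlying equilibrium, not the hindsight equilibrium of the realized stream.

Several questions remain. Theorem 2(b) leaves a gap of $\sqrt{\log m}$. We do not know whether the upper bound of Theorem 1 extends to auctions with several interested types. We also do not treat a learner who knows both the exact equilibrium prices and the capacities, which together reveal the equilibrium load on each priced user.

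## References

- S. Banerjee, V. Gkatzelis, S. Hossain, B. Jin, E. Micha, N. Shah. Proportionally fair online allocation of public goods with predictions. arXiv:2209.15305, 2022.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- V. Conitzer, C. Kroer, D. Panigrahi, O. Schrijvers, N. Stier-Moses, E. Sodomka, C. Wilkens. Pacing equilibrium in first price auction markets. *Management Science*, 2022.
- R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.
- Y. Gao, C. Kroer, A. Peysakhovich. Online market equilibrium with application to fair division. *NeurIPS*, 2021.
- J. Garg, Y. Tao, L. Végh. Approximating competitive equilibrium by Nash welfare. *SODA*, 2025.
- D. Jalota, Y. Ye. Stochastic online Fisher markets: Static pricing limits and adaptive enhancements. arXiv:2205.00825, 2022.
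- J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.
- C. Kroer, D. Sinha, X. Zhang, S. Cheng, Z. Zhou. Fair notification optimization: An auction approach. arXiv:2302.04835, 2023.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- L. Liao, Y. Gao, C. Kroer. Statistical inference for Fisher market equilibrium. arXiv:2209.15422, 2022.
- L. Liao, C. Kroer. Statistical inference and A/B testing in Fisher markets and paced auctions. arXiv:2406.15522, 2024.
- J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
- G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.
- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.
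- Z. Yang, L. Liao, Y. Gao, C. Kroer. Online fair allocation with best-of-many-worlds guarantees. arXiv:2408.02403, 2024.

## A Additional Proofs

We use two classical facts about polynomials (DeVore and Lorentz, 1993).

- **Bernstein's inequality.** If $Q$ has degree at most $D$, then $|Q'(y)|\le D\max_{[-R,R]}|Q|/\sqrt{R^2-y^2}$ for $|y|<R$.
- **Jackson's theorem.** A function on $[-1,1]$ with a $C$-Lipschitz derivative is uniformly within $O(C/d^2)$ of a polynomial of degree at most $d$, for $d\ge2$.

### A.1 For Section 3

**Proof of Lemma 1.** Let $K=\{y:1\le|y|\le R\}$. We claim that no polynomial $Q$ of degree at most $D$ is within $1/4$ of $\mathbf 1\{y>0\}$ on all of $K$.

Suppose that one is, and let $C=\max_{[-R,R]}|Q|$. Bernstein's inequality gives $|Q'|\le C/9$ on $[-1,1]$. Thus $C\le5/4+C/9$, so $C<2$. But then $1/2\le Q(1)-Q(-1)<4/9$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ on $K$ with $|\tau|(K)=1$ that annihilates these polynomials and has $\tau([1,R])\ge1/4$. The positive and negative parts of $\tau(dy)/y$ each have mass at most one. Add atoms at zero to make them probability measures $\pi_0$ and $\pi_1$. Their first $D$ moments agree. Also $A_0-A_1=\tau([1,R])\ge1/4$ and $A_0\le|\tau|(K)=1$.

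Part (a) follows from Chebyshev's inequality, because $\operatorname{Var}[\xi_k]^+\le RA_h\le R$.

For (b), reveal the mixture component of each sample, which can only increase the distance. First let the sample size be Poisson with mean $T$, and put $\lambda=qT$. Only the counts of the components $\nu_k,\nu_k'$ carry information. They are independent across $k$, and given $\xi_k$ they are independent Poisson variables with means $\lambda(1\mp\gamma\xi_k)$.

For one $k$, let $\ell_y$ be the likelihood ratio of $\xi_k=y$ against $\xi_k=0$. Under $\xi_k=0$, the Poisson generating function gives $\mathbb E[\ell_y\ell_{y'}]=\exp(2\lambda\gamma^2yy')$. Hence
$$\mathbb E\Big(\int\ell_y\,d(\pi_0-\pi_1)\Big)^2=\sum_{l>D}\frac{(2\lambda\gamma^2)^l}{l!}\Big(\int y^l\,d(\pi_0-\pi_1)\Big)^2\le4\sum_{l>D}\frac{(D/30)^l}{l!}\le10^{-D},$$
where we used $l!\ge(l/e)^l$. Summing over $k$, the total variation distance is at most $N\cdot10^{-D/2}=o(1)$.

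The Poisson size is independent of $\xi$ and of the stream, and it is at least $T$ with probability at least $1/2$. So the distance for exactly $T$ samples is at most twice as large. ∎

**Proof of Proposition 1.** *Regularity.* The masses sum to $5n$, and all values lie in $[0,1]$ because $M\ge n$. There are no ties, and $\mathbb E[v\mathbf 1_k]\le2/(5n)$. Free notifications are always sent. They give each type utility at least $1/(10n)$, and give the platform $w_0/5\ge B_p/10$. Thus $F$ has a minimizer, and its entries are at most $10$.

*The response of one type.* Fix $b$ and put $y=L(b/5-1)$. Consider a type $k\ge2$ with $\theta_k=\theta$ and multiplier $5a$. A marginal notification is sent when $av>1-y$. For $y<1$, the fraction sent and the budget condition are
$$g=\Big[1-\frac{1-y}{a}\Big]^+,\qquad a\Big(1-\theta+g-\frac{g^2}2\Big)=1.$$
Let $g(\theta,y)$ be the resulting fraction. Eliminating $a$, separately for $g=0$ and $g>0$, gives
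$$g+(1-y)\Big(g-\frac{g^2}2\Big)=[\theta+y-\theta y]^+.$$
For $0\le y<1$ the left side lies in $[g,2g]$, and it equals $2g+O(yg+g^2)$. Therefore
$$g(\theta,y)=\tfrac12[\theta+y]^++O(\theta^2+y^2),\qquad \tfrac y2\le g(0,y)\le y. \tag{2}$$

Type 1 obeys the same equations with $(\theta,y)$ replaced by $(0,\sqrt n\,y)$. When all types meet their budgets, the platform's utility is given by
$$5u_p=w_0+\frac Ln\sum_{k\ge2}g(\theta_k,y)+\frac{L}{\sqrt n}\,g(0,\sqrt n\,y). \tag{3}$$
The convex function $\min_\beta F(\beta,b)$ has derivative $u_p-B_p/b$. So $bu_p>B_p$ implies $b^*<b$, and $bu_p<B_p$ implies $b^*>b$.

*The first bound.* Assume $B_p>0$. Apply Lemma 1 with $N=n-1$, $q=1/(5n)$ and
$$\gamma=\min\Big\{L,\ \frac1{\sqrt n},\ \sqrt{\frac n{1200DT}}\Big\},\qquad\theta_k=\gamma\xi_k,\qquad w_0=B_p-\frac{L\gamma(A_0+A_1)}4.$$
These parameters are admissible for large $n$. Also $\theta_k^2\le R^2\gamma^2=o(\gamma)$. We work on the event in Lemma 1(a).

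Let $h=0$. At $b=5$, equations (2) and (3) give
$$bu_p\ge B_p+L\gamma\Big(\frac1{16}-\frac1{200}-o(1)\Big)>B_p.$$
So $b^*<5$. At such a $b^*$, type 1 meets its budget with multiplier $5$ and sends no marginal notifications. Hence $\beta_1^*=5$.

Let $h=1$. Take $y=\gamma/100$, which corresponds to $b=5(1+y/L)$. Then
$$5u_p\le B_p+L\gamma\Big(-\frac1{16}+\frac1{200}+\frac1{200}+\frac1{100}+o(1)\Big)\le B_p-\frac{L\gamma}{25}.$$
Consequently $bu_p\le B_p-L\gamma/25+Ly<B_p$, so $b^*>b$. The multiplier at which a type meets its budget is nonincreasing in the platform's multiplier. By (2), $g(0,\sqrt n\,y)\ge\sqrt n\gamma/200$. Since $g-g^2/2\ge g/2$ and $\sqrt n\gamma\le1$,
$$\beta_1^*\le\frac5{1+\sqrt n\gamma/400}\le5-\frac{\sqrt n\gamma}{100}.$$

An estimator with error below $\sqrt n\gamma/200$ would therefore identify $h$ with probability at least $2/3-o(1)$ under each hypothesis. This contradicts Lemma 1(b). Type 1's distribution is the same in all of these markets.

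*The second bound.* Take $w_0=B_p$ and $\gamma=\min\{1/2,\sqrt{n\log n/T}\}$. For $k\ge2$, let market $k$ have $\theta_k=-\gamma$ and all other parameters $\theta_l=0$.

At $y=0$ no marginal notifications are sent, and the platform meets its budget. So $\beta_k^*=5/(1+\gamma)$ and all other types have multiplier $5$. These $n-1$ vectors are at least $3\gamma$ apart in the maximum norm.

For one notification, the Kullback–Leibler divergence from market $k$ to the market with $\theta=0$ is at most the $\chi^2$ divergence, which is $2\gamma^2/(5n)$. By Fano's inequality, any test for a uniformly random $k$ errs with probability at least
$$1-\frac{\frac25\log n+\log2}{\log(n-1)}>\frac13.$$
Hence $\mathrm{err}\ge\gamma$. ∎

### A.2 For Section 4

Every $f=f_{k,b}$ is $1/100$-strongly convex. Writing $\bar\beta$ for its minimizer, we have
$$|\beta-\bar\beta|\le100|f'(\beta)|,\qquad f(\beta)-f(\bar\beta)\le50f'(\beta)^2. \tag{4}$$
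Because there are no ties, the derivative
$$f'(\beta)=n\,\mathbb E\big[v\mathbf 1_k\mathbf 1\{\beta v+bw>p\}\big]+\chi'(\beta) \tag{5}$$
is continuous, and $\hat f$ is almost surely differentiable at any fixed point. In the next two lemmas, empirical functions use $t$ samples, $\sigma^2=n/t$ and $\kappa=3\sigma\sqrt{\log n}$.

**Lemma 2.** *Fix $k$ and $b\ge0$, and suppose $\kappa\le1$. The minimizer $\hat\beta$ of $\hat f$ satisfies $|f'(\hat\beta)|\le\kappa$ with probability at least $1-2n^{-3}$. Also $\mathbb E[\hat f(\bar\beta)-\min\hat f]\le50\sigma^2$.*

*Proof.* At a fixed point, $\hat f'-\chi'$ is an average of $t$ variables in $[0,n]$, each with second moment at most $n$. Choose $\beta_\pm$ with $f'(\beta_\pm)=\pm\kappa$. By Bernstein's concentration inequality, each of $\hat f'(\beta_+)>0$ and $\hat f'(\beta_-)<0$ fails with probability at most $\exp(-\kappa^2/(3\sigma^2))=n^{-3}$. When both hold, $\hat\beta\in(\beta_-,\beta_+)$.

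The second claim follows from (4) applied to $\hat f$, since $\mathbb E\hat f'(\bar\beta)^2\le\sigma^2$. ∎

**Lemma 3.** *Let $B_p>0$. For $z=(\beta,b)\in(0,21]^n\times(0,10]$, put $\Delta(z)=\tilde F(z)-\tilde F(z^*)$. Then*
$$\|\beta-\beta^*\|_2^2\le200n\,\Delta(z),\qquad\operatorname{Var}\big(\hat F(z)-\hat F(z^*)\big)=O(\Delta(z)/t).$$
*Moreover, $\mathbb E[\hat F(z^*)-\min_{(0,10]}\hat\Phi]=O(\sigma^2)$.*

*Proof.* For any $\beta>0$ and $b\in(0,10]$, the function $\frac1n\sum_k\chi(\beta_k)-B_p\log b$ exceeds its tangent at $z^*$ by at least
$$Q(z)=\frac{\|\beta-\beta^*\|_2^2}{200n}+\frac{u_p^*(b-b^*)^2}{20}.$$
For the second term we used $r-1-\log r\ge(r-1)^2/(2\max(1,r))$ and $B_p=b^*u_p^*$.

For one notification, let $\zeta$ be its bid at $z$ minus its bid at $z^*$, and let $x^*$ indicate that it is sent at $z^*$. The change in $[\text{bid}-p]^+$ equals $\zeta x^*+J$, where $0\le J\le|\zeta|\le31$. Since $\nabla\tilde F(z^*)=0$, we get $\Delta(z)\ge\mathbb EJ+Q(z)$. This proves the first claim. The second follows from
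$$\mathbb E(\zeta x^*)^2\le\frac2n\|\beta-\beta^*\|_2^2+2u_p^*(b-b^*)^2\le400Q(z),\qquad\mathbb EJ^2\le31\,\mathbb EJ.$$

Finally, let $G=\nabla\hat F(z^*)$. It has mean zero, with $\mathbb EG_k^2\le1/(nt)$ and $\mathbb EG_p^2\le u_p^*/t$. For every $z$ with $b\le10$, convexity gives
$$\hat F(z^*)-\hat F(z)\le-G\cdot(z-z^*)-Q(z)\le50n\sum_kG_k^2+\frac{5G_p^2}{u_p^*}.$$
The right side has expectation at most $55\sigma^2$. ∎

**Proof of Proposition 2.** If $B_p=0$, then $\bar\beta(0)=\beta^*$. Otherwise, let $F_0(\beta,b)=\frac1n\sum_kf_{k,b}(\beta_k)$. This function is convex and nondecreasing in $b$, and its gradient at $z^*$ is $(0,u_p^*)$. Thus
$$F_0(\bar\beta(0),0)\ge F_0(z^*)-b^*u_p^*\ge F_0(\beta^*,0)-B_p.$$
Strong convexity gives $\|\bar\beta(0)-\beta^*\|_2^2\le200nB_p$. By Lemma 2 with $t=T$ and (4), every empirical minimizer is within $100\kappa$ of $\bar\beta_k(0)$, with probability at least $1-2n^{-2}$. ∎

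**Proof of Proposition 3.** We have $\kappa=O(\log n/\sqrt n)$ and $|\mathcal G|=O(\log^2n)$. Put $\Phi^*=\Phi(b^*)$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly over $T$ and the instance. We analyze each batch conditionally on the earlier ones.

*Batch 1.* The set $I$ is a compact interval, because $\hat\Phi$ is convex and tends to infinity at zero. By Lemma 3 and Markov's inequality, $b^*\in I$ with high probability.

At most two points $b'\in(0,10]$ satisfy $\Phi(b')-\Phi^*=3\sigma^2\log n$. For such a point, put $z'=(\bar\beta(b'),b')$. With high probability,
$$\hat\Phi(b')\ge\hat F(z')-\tfrac12\sigma^2\log n\qquad\text{and}\qquad\hat F(z')\ge\hat F(z^*)+2\sigma^2\log n.$$
The first inequality uses Lemma 2 and Markov's inequality. The second uses Lemma 3 and Chebyshev's inequality. So $b'\notin I$. Since $I$ is an interval containing $b^*$, it follows that $\Phi-\Phi^*\le3\sigma^2\log n$ throughout $I$.

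One endpoint of $I$ is at distance at least $|I|/2$ from $b^*$. Between the two lies a grid point within $|I|/\log^2n$ of $b^*$. By convexity,
$$\min_{\mathcal G}\Phi-\Phi^*\le6\sigma^2/\log n. \tag{6}$$

*Batch 2.* For a pair $(b,k)$, put $\eta=f'(\beta^0)$ and $\Gamma_k(b)=f(\beta^0)-f(\bar\beta)$. By Lemma 2, with high probability $|\eta|\le\kappa$ for all pairs. Then (4) gives $|\beta^0-\bar\beta|\le100\kappa$, $\beta^0\le21$ and $\Gamma_k(b)\le50\kappa^2$. Hence
$$\Delta(\beta^0(b),b)=\Phi(b)-\Phi^*+\frac1n\sum_k\Gamma_k(b)=O(\sigma^2\log n). \tag{7}$$

*Batch 3.* By Lemma 3, $\hat F(\beta^0(b),b)-\hat F(z^*)$ is an unbiased estimate of (7) with standard deviation $O(\sigma^2\sqrt{\log n/n})$. With high probability, its error is at most $\sigma^2/\log n$ for every $b\in\mathcal G$.

Next we compare $\psi(\eta)$ with $\Gamma_k(b)$. Let $H(\beta)=\eta(\beta-\beta^0)+\rho(\beta)$. Then $\psi(\eta)=-\min H$, $\mathbb EH(\bar\beta)=-\Gamma_k(b)$ and $\mathbb EH'(\bar\beta)=0$. Since $H$ is $1/100$-strongly convex,
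$$|\psi(\eta)-\Gamma_k(b)|\le|H(\bar\beta)-\mathbb EH(\bar\beta)|+50H'(\bar\beta)^2.$$

Let $\bar x$ and $x^0$ indicate sending at $\bar\beta$ and at $\beta^0$, and put $Z=nv\mathbf 1_k(\bar x-x^0)$. The variable $Z$ has constant sign, and both terms of (5) are nondecreasing in $\beta$. Therefore $\mathbb E|Z|\le|f'(\bar\beta)-f'(\beta^0)|\le\kappa$, and $\mathbb EZ^2\le n\kappa$.

Up to an additive constant, $H'(\bar\beta)$ is the sample mean of $Z$. Likewise, $H(\bar\beta)$ is a constant plus the sample mean of a variable bounded by $|\bar\beta-\beta^0||Z|$. It follows that
$$\mathbb E|\psi(\eta)-\Gamma_k(b)|=O(\kappa^{3/2}\sigma+\kappa\sigma^2)=O(\sigma^2n^{-1/4}\log n).$$
By Markov's inequality, with high probability the average of these errors over $k$ is at most $\sigma^2/\log n$ for every $b\in\mathcal G$.

*Batch 4.* The batch runs out with probability $o(1)$, so we may treat it as unlimited. For fixed $b$, Poisson splitting makes the variables $Y_r$ independent across groups and types. Each has mean $\eta$ and variance at most $2d\sigma^2\le\kappa^2$. Hence $\mathbb E\hat\Gamma_k(b)=P(\eta/\kappa)$ and $\mathbb E(Y_r/\kappa)^2\le2$.

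The function $\rho$ is $1/100$-strongly convex, with minimum zero at $\beta^0$. So $\psi$ has a $100$-Lipschitz derivative, and $0\le\psi\le50\kappa^2$ on $[-\kappa,\kappa]$. Jackson's theorem gives
$$|P(\eta/\kappa)-\psi(\eta)|=O(\kappa^2/d^2)=O(\sigma^2/\log n).$$

Also $|P|\le100\kappa^2$ on $[-1,1]$, so its Chebyshev coefficients are at most $200\kappa^2$ in absolute value. The absolute coefficients of the $l$-th Chebyshev polynomial sum to at most $3^l$. Thus $\sum_l|c_l|=O(3^d\kappa^2)$, and
$$\big(\mathbb E\hat\Gamma_k(b)^2\big)^{1/2}=O(3^d2^{d/2}\kappa^2)=O(n^{1/6}\kappa^2).$$
By independence, $\frac1n\sum_k\hat\Gamma_k(b)$ has standard deviation $O(n^{-1/3}\kappa^2)$. With high probability it is within $\sigma^2/\log n$ of its mean for every $b\in\mathcal G$.

*Conclusion.* Combining these bounds with (7), the score in step 5 equals
$$\hat F(z^*)+\Phi(b)-\Phi^*+O(\sigma^2/\log n)$$
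for all $b\in\mathcal G$ simultaneously. By (6), $\Phi(\hat b)-\Phi^*=O(\sigma^2/\log n)$. Lemma 3 now gives $\|\bar\beta(\hat b)-\beta^*\|_2=O(n/\sqrt{T\log n})$. Each output coordinate is within $100\kappa$ of $\bar\beta_k(\hat b)$, which is of smaller order. ∎

### A.3 For Section 5

**Proof of the lower bound in Theorem 2(b).** We measure probabilities, capacities and utilities in units of $1/(5n)$. A participant with utility $u$ in these units has multiplier $5/u$. An instance is balanced if all capacities are at least $1/2$ and all utilities lie in $[1/2,5]$.

*The market.* Apply Lemma 1 with $N=m-2$, and set
$$C=\frac{3(n-3)}{5N},\qquad\gamma=\min\Big\{\frac1n,\sqrt{\frac N{6000DT}}\Big\},\qquad\theta_j=\gamma\xi_j.$$
There are three kinds of users.

- Each of $N$ *background* users $j$ has capacity $C$. She has notifications of mass $C(1-\theta_j)$ with $(v,w)=(1,0)$, split evenly among types $4,\dots,n$. She also has type-3 notifications of mass $C\gamma R$ with $(v,w)=(1,1)$.
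- One *contested* user has capacity $3/2$. She has mass $2$ of type 1 with $(v,w)=(1,1)$, and mass $2$ of type 2 with $(v,w)=(1,0)$.
- One user has capacity $5n$, which never binds. She has mass $3$ of type 3 with $(v,w)=(1,0)$. She also receives all null notifications, which have $v=w=0$. These consist of mass $C(1+\theta_j)$ for each $j$, and a fixed remainder that brings the total to $5n$.

For large $m$ we have $C\ge1/2$ and $\gamma R\le1$, and the remainder is nonnegative. The capacities do not depend on $\xi$. Lemma 1(b) applies with $q=C/(5n)\le1/N$.

*Its equilibrium.* We work on the event in Lemma 1(a). The total spare capacity of the background users is $W=C\sum_j[\theta_j]^+\le1$. Let $x_1,x_2>0$ solve
$$x_1+x_2=\frac32,\qquad\frac1{x_1}+\frac1{x_1+W}=\frac1{x_2}. \tag{8}$$
By monotonicity the solution is unique. Evaluating both sides at $x_1=3/4$ and $x_1=1$ shows that $x_1\in[3/4,1]$. The second equation also gives $x_1+W\ge2x_2\ge1$.

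Give types 1 and 2 the amounts $x_1$ and $x_2$. At each background user, serve types $4,\dots,n$ first, rationing them evenly if necessary, and give the spare capacity to type 3. Then the platform has utility $x_1+W$ and type 3 has utility $3+W$. Types $4,\dots,n$ have a common utility in $[1/2,3/5]$.

Their common bid is at least $25/3$, while the subsidized bid of type 3 is at most $5/3+5=20/3$. Price background user $j$ at type 3's bid if $\theta_j>0$, and at the common bid otherwise. By (8), the two bids for the contested user are equal, and we use that bid as her price. The last user has price zero. All equilibrium conditions hold, and the instance is balanced.

*The test.* Differentiating (8) gives, for $W\in[0,1]$,
$$\frac{dx_2}{dW}=\frac{(x_1+W)^{-2}}{x_1^{-2}+(x_1+W)^{-2}+x_2^{-2}}\ge\frac1{28}.$$
The possible values of $W$ under $h=0$ exceed those under $h=1$ by at least $CN\gamma/5\ge n\gamma/10$. Put $\delta=n\gamma/560$. There is then a fixed number $x^\circ$ with $x_2\ge x^\circ+\delta$ under $h=0$, and $x_2\le x^\circ-\delta$ under $h=1$.

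Suppose a rule achieves shortfall $\epsilon<\delta$. Let $X_1,X_2$ be the amounts it sends for types 1 and 2, multiplied by $5n/T$. The capacity forces $X_1+X_2\le3/2$.

Under $h=0$, success implies $X_2\ge x_2-\epsilon>x^\circ$. Under $h=1$, success implies $X_1\ge x_1-\epsilon$, and so $X_2\le x_2+\epsilon<x^\circ$. Comparing $X_2$ with $x^\circ$ identifies $h$ with probability at least $2/3-o(1)$. This contradicts Lemma 1(b), so $\mathrm{short}\ge\delta$. ∎

For the upper bounds we return to the units of Section 2. Let $\hat u$ and $\hat s$ be the average utilities and user loads obtained by applying $x^*$ to the sample.

**Proof of the upper bound in Theorem 2(b).** Let $s_j'=\hat s_j$ if $p_j^*>0$, and $s_j'=\max(s_j,\hat s_j)$ otherwise. Then $|s_j'-s_j|\le|\hat s_j-\mathbb E\hat s_j|$. On the sample, $x^*$ maximizes $z^*\cdot u$ subject to the capacities $s'$, where utility vectors include the platform.

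Add the highest unsent bids or remove the lowest sent bids, in a total amount of at most $T\|s'-s\|_1$. This gives a maximizer of $z^*\cdot u$ subject to $s$. Its utility vector $u''$ satisfies
$$\|u''-u^*\|_2\le\omega:=\|\hat u-u^*\|_2+2\|s'-s\|_1.$$
Summing variances and applying Cauchy–Schwarz gives $\mathbb E\omega\le\sqrt{2/T}+2\sqrt{m/T}$. So $\omega\le9\sqrt{m/T}$ with probability at least $2/3$. We may assume $9n\sqrt{m/T}\le1/20$, since otherwise the claim is trivial.

On this event all entries of $\hat u$ are positive, so the hindsight nFPPE exists. Send according to it, and let $\hat z$ and $u'$ be its multipliers and utilities. It maximizes $\hat z\cdot u$ subject to $s$, so $(\hat z-z^*)\cdot(u'-u'')\ge0$. With $r=\|\hat z-z^*\|_2$,
$$\frac{r^2}{10n(10+r)}\le\sum_k\frac{(\hat z_k-z_k^*)^2}{n\hat z_kz_k^*}=(\hat z-z^*)\cdot(u^*-u')\le r\omega.$$
Since $n\omega\le1/20$, this gives $r\le200n\omega$. Finally, $z_k^*\ge1$ implies $u_k'/u_k^*=z_k^*/\hat z_k\ge1-r$. ∎

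**Proof of Theorem 2(a).** Put $\delta=8\sqrt{n\log n/T}$. We may assume $\delta\le1/2$. By Chernoff bounds, with probability at least $1-2/n$ we have $\hat u_k\ge(1-\delta)u_k^*$ for all $k$, and $\hat s_j\le(1+\delta)s_j$ for all $j$.

Let $(\hat x,\hat p,\hat\beta)$ be the hindsight nFPPE for the capacities $(1+\delta)s$. Let $r=\max_k\hat\beta_k/\beta_k^*$, and let $S$ be the set of types attaining this maximum. For a sampled notification write $a=\beta_i^*v$. We claim that, for each user $j$,
$$\sum a(\hat x-x^*)\ge0, \tag{9}$$
where the sum is over her notifications with types in $S$.

Suppose first that $\hat p_j=0$ or $\hat p_j<rp_j^*$. Every such notification with $ax^*>0$ has hindsight bid $ra>\hat p_j$. It therefore has $\hat x=1$, and (9) follows.

Otherwise $\hat p_j>0$ and $\hat p_j\ge rp_j^*$. A notification of a type outside $S$ with $\hat x>0$ satisfies $ra>\hat\beta_iv\ge\hat p_j\ge rp_j^*$, so it has $x^*=1$. The user is full under $\hat x$, and $x^*$ respects the enlarged capacity. Hence $\sum(\hat x-x^*)\ge0$ over the types in $S$. Each of these notifications also satisfies $(ra-\hat p_j)(\hat x-x^*)\ge0$. Summing gives (9).

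Now sum (9) over users and divide by $T$:
$$\frac{|S|}{nr}=\sum_{k\in S}\beta_k^*u_k(\hat x)\ge\sum_{k\in S}\beta_k^*\hat u_k\ge(1-\delta)\frac{|S|}n.$$
So $r\le1/(1-\delta)$, and $u_k(\hat x)\ge(1-\delta)u_k^*$ for every $k$. The allocation $\hat x/(1+\delta)$ respects the true capacities and has shortfall at most $2\delta$. ∎
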